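# Almost Global Forced Symmetric Formation Control and the Number of Links It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many links $n$ agents need in order to reach a formation with nontrivial point group symmetry $\Gamma$, under a gradient law built from symmetry and orbit distance measurements. Zelazo, Tanigawa and Schulze obtained local convergence in the plane with $(1+1/|\Gamma|)n$ links, assuming a free group action and connected vertex orbits. We remove both assumptions and obtain almost global convergence, with local exponential stability, for every full-dimensional target in every dimension. In the plane our design uses at most $n-1$ links when $|\Gamma|\ge3$, and at most $n+1$ when $|\Gamma|=2$. We also prove lower bounds for all almost globally convergent gradient laws of this type. For generic targets with a free action and at least four orbits, the minimum is exactly $n-1$, $n$ or $3n/2-2$, depending on the group. This covers every nontrivial point group in dimensions two and three except the spatial half-turn, for which the minimum is $n+O(\sqrt n)$.

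## I. Introduction

Every link in a multi-agent formation has to be maintained by a sensor or a radio, so it is natural to ask how few links are enough. The classical distance-based gradient law is locally stable on infinitesimally rigid frameworks, which in the plane have at least $2n-3$ edges [2].

Zelazo, Tanigawa and Schulze [1] showed that symmetry lowers this requirement. Their potential depends on the distances from each agent to symmetric images of itself and of its neighbors. Their main result [1, Theorems 4 and 5] is local exponential stability, using at most $(1+1/|\Gamma|)n$ links in the plane. It assumes a symmetric isostatic framework, a free action, and a connected subgraph on each vertex orbit. Particular frameworks use fewer links (their ten-agent example uses nine), but the guarantee remains local. No lower bound is given, and non-free actions are left open.

Martinez and Zelazo later obtained global convergence with $n-1$ links for rotational and dihedral patterns on a cycle graph [3], [4]. These linear laws, like the earlier protocols in [5], enforce a symmetry but do not prescribe the distances in a shape with several orbits. Zhao, Wu and García de Marina [6] stabilize planar shapes almost globally on trees in a different model, with internal phase variables, exchanged messages and a common handedness. Forced-symmetric global rigidity, the static counterpart of our problem, is developed in [7].

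In this paper we keep the measurements and the memoryless gradient structure of [1], and we change the potential. We obtain almost global convergence for all full-dimensional targets and all actions. In the plane, the excess $n/|\Gamma|$ in the bound of [1] drops to at most one link (Theorem 4). For generic targets with a free action and $N\ge4$ orbits, the least number of links with which any law of this type converges almost globally is as follows (Theorem 6).

| Groups in $\mathbb R^2$ | Groups in $\mathbb R^3$ | Minimum number of links |
|---|---|---|
| $\mathcal C_k$ $(k\ge3)$, $\mathcal C_{kv}$ $(k\ge2)$ | all nontrivial groups not listed below | $n-1$ |
| $\mathcal C_s$, $\mathcal C_2$ | $\mathcal C_k$ $(k\ge3)$, $\mathcal C_{kv}$ $(k\ge2)$, $\mathcal C_{2h}$ | $n$ |
| | $\mathcal C_2$ | between $n$ and $n+6\sqrt N+2$ |
| | $\mathcal C_s$, $\mathcal C_i$ | $3n/2-2$ |

*Table I. Link counts, with groups in Schoenflies notation.*

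In the first row, every connected graph works (Theorem 2). In arbitrary dimension we give upper and lower bounds in terms of the number of orbits needed to span the space (Theorem 3).

Several of our tools are borrowed. Positive semidefinite stress energies go back to Connelly [8]. Letting a linear law fix a shape up to a few parameters is the idea behind complex Laplacian and affine formation control [9], [10]. Our sparse stresses adapt lateration [11], stretched cycles and coning [19]; see [12] for minimal constructions without symmetry. The estimate that excludes spurious minima is an equivariant version of an argument of Ge, Jin and Zheng [13]. The lower bound $3n/2-2$ needs a separate argument. It concerns frameworks with many coincident vertices that need not be infinitesimally rigid, so results on coincident rigidity such as [14] do not apply.

Section II sets up the problem. Section III constructs the control law and proves convergence. Section IV counts links, and Section V concludes.

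## II. Preliminaries from Symmetry and Formation Control

### A. Symmetric configurations

Let $\Gamma$ be a nontrivial finite group acting on $\mathcal V=\{1,\dots,n\}$, and let $\tau:\Gamma\to O(\mathbb R^d)$ be an injective homomorphism. Let $\mathcal V_0$ be a set of orbit representatives, and put $N=|\mathcal V_0|$. For a free action, $N=n/|\Gamma|$.

A configuration $p\in\mathbb R^{dn}$ is *symmetric* if $\tau(\gamma)p_i=p_{\gamma(i)}$ for all $\gamma$ and $i$. A *target* is a symmetric configuration $p^\star$ whose points affinely span $\mathbb R^d$.

Let $Z$ be the group of isometries that commute with every $\tau(\gamma)$. The *target set* is the closed submanifold $\mathcal T=Zp^\star$. It consists of exactly the symmetric configurations congruent to $p^\star$. Indeed, if $g$ is an isometry and $gp^\star$ is symmetric, then $g\tau(\gamma)$ and $\tau(\gamma)g$ agree on an affinely spanning set.

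Write $\mathbb R^d=\bigoplus_\lambda W_\lambda$ for the orthogonal isotypic decomposition. Each *component* $W_\lambda$ is the sum of all copies of one real irreducible representation. The fixed subspace is $W_0$, and it is omitted when it is zero.

Let $\mathcal A$ be the linear span of the matrices $\tau(\gamma)$. We use three standard facts:

- The projection $\Pi_\lambda$ onto $W_\lambda$ lies in $\mathcal A$, and $\Pi_0$ is the average of the $\tau(\gamma)$.
- A linear map commuting with $\tau$ preserves each $W_\lambda$.
- An invariant subspace is the sum of its intersections with the $W_\lambda$.

By the last fact, a union of orbits affinely spans $\mathbb R^d$ if and only if its projection to each $W_\lambda$ affinely spans $W_\lambda$. We write $x_i^\lambda=\Pi_\lambda p_i$.

**Definition 1.** A target is *generic* if the action is free and the coordinates of the points $p_i^\star$, $i\in\mathcal V_0$, are algebraically independent over the field generated by the entries of the $\tau(\gamma)$. Coordinates are taken in an orthonormal basis adapted to the components.

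For a free action, almost every target is generic. Let $\rho$ be the least number of $\tau(\Gamma)$-orbits that can affinely span $\mathbb R^d$. Spanning is the nonvanishing of a minor, so any $\rho$ orbits of a generic target span.

### B. Gain distances

The agents interact over a simple graph $\mathcal G=(\mathcal V,\mathcal E)$, whose edges we call *links*. The graph need not be symmetric. The (squared) *gain distances* are
$$\delta_{ij}^\gamma(p)=\|p_i-\tau(\gamma)p_j\|^2,\qquad \gamma\in\Gamma .$$
They are invariant under $Z$. We call $\delta_{ij}^\gamma$ *measured* if $i=j$ or $ij\in\mathcal E$. Let $\mathcal D$ be the linear span of the measured gain distances, viewed as quadratic forms in $p$.

**Lemma 1.** *Let $i=j$ or $ij\in\mathcal E$. Then $\mathcal D$ contains $\langle x_i^\lambda,Ax_j^\lambda\rangle$ for all $\lambda\ne0$ and $A\in\mathcal A$. It also contains $\|\tau(\gamma)x_i^\lambda-\tau(\gamma')x_j^\lambda\|^2$ for all $\lambda,\gamma,\gamma'$.*

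*Proof.* With $z_i=p_i-x_i^0$,
$$\delta_{ij}^\gamma=\|x_i^0-x_j^0\|^2+\|z_i\|^2+\|z_j\|^2-2\langle z_i,\tau(\gamma)z_j\rangle .$$
The last term averages to zero over $\gamma$. Averaging $\delta_{ii}^\gamma$ gives $\|z_i\|^2\in\mathcal D$, and averaging $\delta_{ij}^\gamma$ then gives $\|x_i^0-x_j^0\|^2\in\mathcal D$. Hence $\langle z_i,Az_j\rangle\in\mathcal D$ for all $A\in\mathcal A$. Replacing $A$ by $A\Pi_\lambda$ proves the first claim. The second claim has been shown for $\lambda=0$, and for $\lambda\neq0$ it follows by expanding the square. ∎

### C. The formation control problem

The agents are integrators, $\dot p_i=u_i$, and the control is $u=-\nabla F(p)$.

**Definition 2.** A potential $F$ is *admissible* on $\mathcal G$ if it is a smooth function of the measured gain distances, and each $\nabla_{p_i}F$ depends only on the positions of $i$ and its neighbors.

The potentials in [1] are admissible on the graph of links they use. As in [1], positions are taken relative to the symmetry elements. Since $F$ is $Z$-invariant, the agents' coordinate frames may differ by unknown elements of $Z$. Some such restriction is needed to make link counts meaningful, because the law $u_i=p_i^\star-p_i$ uses no links.

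**Problem 1.** Find a graph $\mathcal G$ and an admissible potential $F$ such that, under $\dot p=-\nabla F(p)$,

1. the set $\mathcal T$ is locally exponentially stable;
2. $p(t)$ converges to a point of $\mathcal T$ for all $p(0)$ outside a set of measure zero.

We call $\mathcal G$ *feasible* if such an $F$ exists, and we write $\ell(p^\star)$ for the least number of links in a feasible graph. The exceptional set cannot be empty: $-I\in Z$, so $F$ is even and $p=0$ is an equilibrium.

## III. Almost Global Forced Symmetric Formation Control

### A. Stress potentials and formation stabilization

We treat one component at a time. Fix $\lambda$, and write $x_i=\Pi_\lambda p_i$ and $x_i^\star=\Pi_\lambda p_i^\star$. Let $\mathcal M$ be the algebra of linear maps of $W_\lambda$ that commute with $\tau$; it is closed under transposition. Put
$$\mathcal L_\lambda=\{(Mx_i^\star+c)_{i\in\mathcal V}: M\in\mathcal M,\ c\in W_\lambda\cap W_0\}.$$
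Let $\mathcal T_\lambda$ be the subset where $M$ is orthogonal. Then $\mathcal T=\prod_\lambda\mathcal T_\lambda$.

**Definition 3.** The graph $\mathcal G$ *carries* $W_\lambda$ if there are

- a positive semidefinite quadratic form $S(x)$ in $\mathcal D$ whose zero set is $\mathcal L_\lambda$, and
- a clique $R$ such that the points $\tau(\gamma)x_i^\star$, for $i\in R$ and $\gamma\in\Gamma$, affinely span $W_\lambda$.

Given these, let $X(x)$ be the matrix with columns $\tau(\gamma)x_i-\bar x$, indexed by $(i,\gamma)\in R\times\Gamma$. Here $\bar x\in W_0$ is the mean of the points $\tau(\gamma)x_i$. The map $X$ is linear, and $X^\star=X(x^\star)$ has rank $\dim W_\lambda$. Using the Frobenius norm, define
$$F_\lambda(x)=\tfrac12S(x)+\tfrac14\big\|X(x)^TX(x)-X^{\star T}X^\star\big\|^2,\qquad F(p)=\sum_\lambda F_\lambda(x^\lambda).\tag{1}$$

**Theorem 1.** *If $\mathcal G$ carries every component, then the potential (1) is admissible and solves Problem 1.*

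*Proof.* The Gram matrix of a centered point set is a linear function of its squared distances. By Lemma 1, the entries of $X^TX$ therefore lie in $\mathcal D$. They involve only agents of the clique $R$, so $F$ is admissible.

The flow is the product of the flows of the $F_\lambda$, so it suffices to study one of them. We use
$$X(Mx+c)=MX(x),\qquad X(x)X(x')^T\in\mathcal M,\tag{2}$$
for $M\in\mathcal M$ and $c\in W_\lambda\cap W_0$. The second relation holds because $\tau(\gamma)$ permutes the columns of $X(x)$ and $X(x')$ in the same way.

*Local stability.* We have $F_\lambda(x)=0$ exactly when $x=Mx^\star+c$ and $X^{\star T}(M^TM-I)X^\star=0$. This means $x\in\mathcal T_\lambda$. The Hessian at $x^\star$ is the form
$$v\mapsto S(v)+\tfrac12\|X(v)^TX^\star+X^{\star T}X(v)\|^2 .$$
It vanishes exactly when $v=Mx^\star+c\in\mathcal L_\lambda$ with $M+M^T=0$, that is, on the tangent space of $\mathcal T_\lambda$.

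By Taylor's theorem and invariance, there is a tube of constant radius around $\mathcal T_\lambda$ in which both $F_\lambda$ and $\|\nabla F_\lambda\|^2$ are bounded above and below by positive multiples of $\operatorname{dist}(x,\mathcal T_\lambda)^2$. There $\dot F_\lambda\le-\kappa F_\lambda$ for some $\kappa>0$, which gives local exponential stability.

*Other critical points are strict saddles.* Every $A\in\mathcal M$ factors as $PU$, with $P$ symmetric positive semidefinite and $U\in\mathcal M$ orthogonal. For invertible $A$, take $U=(AA^T)^{-1/2}A$. In general, apply this to $A+\epsilon I$ and pass to a convergent subsequence.

Given $x$, write $X=X(x)$ and factor $XX^{\star T}=PU$. Set
$$\Delta=x-Ux^\star,\quad Y=UX^\star,\quad D=X-Y,\quad E=X^TX-Y^TY,\quad K=D^TD.$$
Then $XY^T=P$, $X(\Delta)=D$ and $X^TD+D^TX=E+K$. Since $Ux^\star$ lies in the kernel of $S$,
$$\langle\nabla F_\lambda,\Delta\rangle=S(x)+\tfrac12\langle E,E+K\rangle,$$
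$$\nabla^2F_\lambda[\Delta,\Delta]=S(x)+\tfrac12\|E+K\|^2+\langle E,K\rangle .$$
Therefore
$$\nabla^2F_\lambda[\Delta,\Delta]-4\langle\nabla F_\lambda,\Delta\rangle=-3S(x)+\tfrac12\|K\|^2-\tfrac32\|E\|^2.\tag{3}$$

With $C=X+Y$ we have $2E=C^TD+D^TC$, so
$$2\|E\|^2=\operatorname{tr}(CC^TDD^T)+\operatorname{tr}\big((DC^T)^2\big).$$
The matrix $DC^T=XX^T-YY^T$ is symmetric, and $CC^T=DD^T+4P$. Hence $2\|E\|^2\ge\operatorname{tr}((DD^T)^2)=\|K\|^2$.

The right side of (3) is thus at most $-3S(x)-\frac12\|E\|^2\le-2F_\lambda(x)$. So the Hessian has a negative eigenvalue at every critical point outside $\mathcal T_\lambda$.

*Convergence.* Along a trajectory $F_\lambda$ does not increase, so $S(x)+\|X(x)\|^2$ stays bounded. By (2), this quadratic form vanishes only when all $x_i$ equal one vector of $W_\lambda\cap W_0$. The component of $x$ in that subspace is conserved, by invariance. Hence trajectories are bounded. A bounded trajectory of an analytic gradient flow converges to a critical point [15].

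We finish with the standard argument of [17]. Consider a critical point with a negative Hessian eigenvalue. The center-stable manifold theorem [16, Theorem III.7], applied to the time-one map, gives it a neighborhood such that the points whose forward orbits stay in that neighborhood lie in a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover the critical points outside $\mathcal T_\lambda$. A trajectory converging to one of these points meets one of the manifolds at an integer time. The time-one map is a diffeomorphism onto its image, so the initial conditions of such trajectories form a null set. ∎

**Remark 1.** The centroid consensus of [1] can be added when $\mathcal G$ is connected. Let $\dot r_i=\sum_{ij\in\mathcal E}(r_j-r_i)$ and $u=-\nabla F(p-r)+\dot r$. Then $p-r$ follows the flow of Theorem 1. For almost every value of $p(0)-r(0)$, the agents converge to a point of $\mathcal T$ translated by the mean of the $r_i(0)$.

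### B. Sparse stress potentials

We now give three ways to carry a component. The first always applies.

**Lemma 2.** *Let the orbits of $R\subseteq\mathcal V_0$ affinely span $\mathbb R^d$ in the target. Suppose that each agent of $R$ is adjacent to all other representatives, and that each vertex orbit induces a connected subgraph. Then $\mathcal G$ carries every component.*

*Proof.* For each $j\in\mathcal V_0$, take a basis of the affine dependencies $\alpha$ among the points $\tau(\gamma)x_i^\star$, with $i\in R\cup\{j\}$ and $\gamma\in\Gamma$. Let $S$ be the sum of all the resulting terms $\|\sum_{i,\gamma}\alpha_{i\gamma}\tau(\gamma)x_i\|^2$, together with the terms $\|x_i-\tau(\gamma)x_j\|^2$ for links $ij$ with $\gamma(j)=i$.

If $\sum_k\alpha_k=0$, then $\|\sum_k\alpha_kz_k\|^2=-\frac12\sum_{k,l}\alpha_k\alpha_l\|z_k-z_l\|^2$. So $S\in\mathcal D$ by Lemma 1, and $S$ clearly vanishes on $\mathcal L_\lambda$.

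Suppose $S(x)=0$. For each $j$, some affine map sends $\tau(\gamma)x_i^\star$ to $\tau(\gamma)x_i$ for all $\gamma$ and all $i\in R\cup\{j\}$. Because the orbits of $R$ span, these maps coincide and commute with $\tau$. The remaining terms extend the relation to all agents, so $x\in\mathcal L_\lambda$. ∎

The second construction replaces the group elements in the symmetry-forcing potential of [1] by elements of $\mathcal A$. This allows a link to relate agents in different orbits.

Let $\mathcal V_\lambda=\{i:\Pi_\lambda p_i^\star\ne0\}$. We call $W_\lambda$ *full* if $\lambda\ne0$ and $\mathcal Ax_i^\star=W_\lambda$ for every $i\in\mathcal V_\lambda$. An irreducible component other than $W_0$ is full for every target.

**Lemma 3.** *If $W_\lambda$ is full and $\mathcal G[\mathcal V_\lambda]$ is connected, then $\mathcal G$ carries $W_\lambda$.*

*Proof.* Take a spanning tree $T$ of $\mathcal G[\mathcal V_\lambda]$, directed away from a root $o$. For each arc $(i,j)$, choose $A_{ij}\in\mathcal A$ with $x_j^\star=A_{ij}x_i^\star$. Let $B_1,\dots,B_s$ be a basis of $\{B\in\mathcal A:Bx_o^\star=0\}$, and put
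$$S(x)=\sum_{(i,j)\in T}\|x_j-A_{ij}x_i\|^2+\sum_k\|B_kx_o\|^2+\sum_{i\notin\mathcal V_\lambda}\|x_i\|^2 .$$
This form lies in $\mathcal D$ by Lemma 1 and vanishes on $\mathcal L_\lambda$.

If $S(x)=0$, then $M(Ax_o^\star)=Ax_o$, for $A\in\mathcal A$, is a well-defined element of $\mathcal M$. Induction along $T$ gives $x=Mx^\star$. Finally, the orbit of $x_o^\star$ has mean zero and spans $W_\lambda$, so we may take $R=\{o\}$. ∎

**Example 1.** Consider $\mathcal C_k$ in the plane, with $k\ge3$ and no target point at the origin. Identify $\mathbb R^2$ with $\mathbb C$. For any number of orbits and any spanning tree $T$, the potential (1) is
$$F(p)=\frac12\sum_{(i,j)\in T}\Big|p_j-\frac{p_j^\star}{p_i^\star}\,p_i\Big|^2+\frac{k^2}{8}\big(|p_o|^2-|p_o^\star|^2\big)^2 .$$

The third construction concerns *scalar* components, on which every $\tau(\gamma)$ acts as $\pm I$. Put $v_i=(x_i^\star,1)$ if $\lambda=0$, and $v_i=x_i^\star$ otherwise. The dimension of the span of the $v_i$ is the *rank* of the component. In rank two, choose linear coordinates in which every nonzero $v_i$ has the form $s_i(h_i,1)$. We call $h_i$ the *height* of $i$; it is constant on orbits.

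**Lemma 4.** *Let $W_\lambda$ be scalar.*

*(a) Suppose the rank is two, and let $a,b$ be adjacent agents of least and greatest height. Call a path from $a$ to $b$ rising if its heights strictly increase. Suppose every agent with $v_i\neq0$ lies on a rising path, or is adjacent to an agent of equal height that does. Then $\mathcal G$ carries $W_\lambda$.*

*(b) Suppose the rank is three, the target is generic and $N\ge4$. Then some connected graph with $n+N-2$ links carries $W_\lambda$.*

*Proof.* We find a positive semidefinite form $\xi^T\Omega\xi$ on $\mathbb R^n$ whose off-diagonal entries are supported on links, and whose zeros are exactly the vectors $(f(v_i))_i$ with $f$ linear. Then $S(x)=\sum_{i,j}\Omega_{ij}\langle x_i,x_j\rangle$ has zero set $\mathcal L_\lambda$. It lies in $\mathcal D$ by Lemma 1, where for $\lambda=0$ we use $\Omega\mathbf 1=0$.

(a) Put $\eta_i=\xi_i/s_i$. For a rising path $i_0,\dots,i_m$, the Cauchy–Schwarz inequality gives
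$$\sum_{k=1}^m\frac{(\eta_{i_k}-\eta_{i_{k-1}})^2}{h_{i_k}-h_{i_{k-1}}}-\frac{(\eta_b-\eta_a)^2}{h_b-h_a}\ \ge\ 0 .$$
Equality holds exactly when $\eta$ is an affine function of $h$ along the path. This function is determined by $\eta_a$ and $\eta_b$.

Sum these forms over the rising paths. Add $(\eta_i-\eta_j)^2$ for links between agents of equal height, and $\xi_i^2$ whenever $v_i=0$. This gives $\Omega$, and we take $R=\{a,b\}$.

(b) Fix $o\in\mathcal V_0$. For the other representatives write $v_i=\mu_iv_o+\bar v_i$, with $\bar v_i$ in a fixed complement of $v_o$. By genericity, the $\bar v_i$ are nonzero and have distinct heights. Join these $N-1$ agents in a cycle in order of height, and join each of them to $o$.

Take the form from (a) for the vectors $\bar v_i$, and substitute $\xi_i-\mu_i\xi_o$ for $\xi_i$. The result is supported on this wheel, and it vanishes exactly when $\xi_i=f(v_i)$ on $\mathcal V_0$ for some linear $f$.

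Join every remaining agent $j$ to its representative $i$, and add $(\xi_j\mp\xi_i)^2$ according as $v_j=\pm v_i$. We have used $2(N-1)+(n-N)$ links, and we take $R=\{o,a,b\}$. ∎

## IV. The Minimum Number of Links

### A. Feasible graphs

Our lower bounds rest on the fact that almost global convergence forces a kind of global rigidity.

**Lemma 5.** *Let $\mathcal G$ be feasible. If $q\in\mathbb R^{dn}$ has the same measured gain distances as $p^\star$, then $q\in\mathcal T$.*

*Proof.* Let $F$ solve Problem 1, and suppose $q\notin\mathcal T$. Choose $0<\epsilon<\operatorname{dist}(q,\mathcal T)$ so small that every trajectory starting in $\Sigma=\{p:\operatorname{dist}(p,\mathcal T)=\epsilon\}$ approaches $\mathcal T$. Then $F>F(p^\star)$ on $\Sigma$.

The set $\Sigma$ is the $Z$-orbit of a compact set, so $F\ge F(p^\star)+\eta$ on $\Sigma$ for some $\eta>0$. Since $F(q)=F(p^\star)$, no trajectory starting near $q$ can cross $\Sigma$. This contradicts almost global convergence. ∎

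We will often use the following consequence. Let $B\subset\mathcal V$, and let $g\in Z$ fix $p_j^\star$ for every $j\notin B$ that is adjacent to $B$. Applying $g$ only to the agents in $B$ preserves all measured gain distances. So if $\mathcal G$ is feasible, there is $g'\in Z$ with
$$g'p_i^\star=gp_i^\star\quad(i\in B),\qquad g'p_j^\star=p_j^\star\quad(j\notin B).\tag{4}$$

**Theorem 2.** *Suppose every component is full; the action need not be free. Then $\mathcal G$ is feasible if and only if $\mathcal G[\mathcal V_\lambda]$ is connected for every $\lambda$. In particular, if $\rho=1$ and the target is generic, the feasible graphs are exactly the connected graphs.*

*Proof.* Sufficiency follows from Lemma 3 and Theorem 1.

For necessity, suppose $B$ is a connected component of $\mathcal G[\mathcal V_\lambda]$ and $j\in\mathcal V_\lambda\setminus B$. Let $g$ act as $-I$ on $W_\lambda$ and as $I$ on the other components. The outside neighbors of $B$ are not in $\mathcal V_\lambda$, so (4) applies. The map $g'$ fixes $x_j^\star$, and hence fixes $\mathcal Ax_j^\star=W_\lambda$ pointwise. But it negates $x_i^\star\ne0$ for $i\in B$, a contradiction.

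If $\rho=1$ and the target is generic, then every orbit spans. So all components are full and each $\mathcal V_\lambda$ equals $\mathcal V$. ∎

A *cluster* is a connected component of the graph on $\mathcal V$ whose edges are the links lying inside vertex orbits.

**Theorem 3.** *Let $d$ be arbitrary.*

*(a) If $r$ orbits of a target affinely span $\mathbb R^d$, then*
$$\ell(p^\star)\le n+(r-1)N-\binom{r+1}2 .$$

*(b) If the target is generic and $N>\rho$, then*
$$\max\Big\{n-1,\ n+\frac{\rho-2}{2}N\Big\}\ \le\ \ell(p^\star)\ \le\ n+(\rho-1)N-\binom{\rho+1}2 .$$

*Proof.* Use Lemma 2 with a spanning tree on each orbit. This takes $\binom r2+r(N-r)+(n-N)$ links. With Theorem 1, it proves (a) and the upper bound in (b).

Now let the target be generic and $\mathcal G$ feasible. Suppose $\mathcal G$ is disconnected. As in [7, Proposition 3.6], negate the positions in one connected component $B$. By Lemma 5 the result lies in $\mathcal T$, so all gain distances are unchanged. But for $i\in B$ and $j\notin B$, the value of $\delta_{ij}^\gamma$ changes by $4\langle p_i^\star,\tau(\gamma)p_j^\star\rangle$, which is nonzero for some $\gamma$. Hence $\mathcal G$ is connected and $|\mathcal E|\ge n-1$. This settles the case $\rho=1$.

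Let $\rho\ge2$. We claim that every cluster $B$ has neighbors in at least $\rho$ other orbits. If not, its outside neighbors lie in the affine span $L$ of exactly $\rho-1$ other orbits. The subspace $L$ is proper and invariant, so the reflection $g$ through $L$ belongs to $Z$.

The map $g'$ in (4) fixes at least $\rho$ orbits pointwise, and is therefore the identity. So the points of $B$, and with them their whole orbit, lie in $L$. Now $\rho$ orbits lie in $L$, which contradicts genericity.

If there are $k\ge N$ clusters, it follows that
$$|\mathcal E|\ge(n-k)+\frac{\rho k}2\ge n+\frac{\rho-2}2N. \qquad ∎$$

Thus, for generic targets with $\rho\geq3$ and $N>\rho$, the excess $\ell(p^\star)-n$ has order $\rho n/|\Gamma|$. When $\rho\ge5$, more than $(1+1/|\Gamma|)n$ links are necessary.

### B. Formations in the plane

The next result needs no genericity and no assumption on the action.

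**Theorem 4.** *For every target in $\mathbb R^2$:*

1. *$\ell(p^\star)\le n-1$ if $|\Gamma|\ge3$;*
2. *$\ell(p^\star)\le n$ for $\mathcal C_2$, and for $\mathcal C_s$ when no target point lies on the mirror;*
3. *$\ell(p^\star)\le n+1$ for $\mathcal C_s$ in general.*

*Proof.* If $|\Gamma|\ge3$, then $\tau$ is irreducible or the group is $\mathcal C_{2v}$. So there are at most two components, and they are full. With one component, take a tree on $\mathcal V_1$. With two, take separate trees on $\mathcal V_1$ and $\mathcal V_2$ if these sets are disjoint, and otherwise a star centered in $\mathcal V_1\cap\mathcal V_2$. Theorem 2 gives the first claim.

For $\mathcal C_2$, the plane is one scalar component of rank two. Take a rising path through one agent of each height, and add the link $ab$. Join every other agent with $v_i\ne0$ to the path agent of its height. This uses at most $n$ links, and Lemma 4(a) and Theorem 1 apply.

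For $\mathcal C_s$, the mirror $W_0$ has rank two. The normal line $W_1$ is full, and $\mathcal V_1$ is the set of agents off the mirror. Choose $a$ and $b$ of extreme height, each in $\mathcal V_1$ if possible, and link them.

For each nonempty class among $\mathcal V_1$ and $\mathcal V\setminus\mathcal V_1$, take a rising path through one member of the class at each intermediate height occurring in it. Join the other members to the agent of equal height on that path. By the choice of $a$ and $b$, the graph $\mathcal G[\mathcal V_1]$ is connected. So Lemmas 3 and 4(a) and Theorem 1 apply. The number of links is at most $n-1$ plus the number of nonempty classes. ∎

### C. Formations in space

For the reflection group $\mathcal C_s$ and the inversion group $\mathcal C_i=\{\pm I\}$ in $\mathbb R^3$, Theorem 3 gives only $5n/4$ as a lower bound. A graph might hope to save links by leaving the two agents of an orbit unjoined. We show that this never helps, by comparing the number of independent cycles with the number of algebraically independent link directions.

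We use two classical results, in which generic means having algebraically independent coordinates over $\mathbb Q$.

- A generic globally rigid framework in $\mathbb R^d$ with at least $d+2$ vertices remains infinitesimally rigid after any one edge is deleted [18].
- A graph is generically rigid in $\mathbb R^2$ if and only if its cone is generically rigid in $\mathbb R^3$ [19].

**Theorem 5.** *For $\mathcal C_s$ and $\mathcal C_i$ in $\mathbb R^3$, every generic target with $N\ge4$ satisfies $\ell(p^\star)\ge 3n/2-2$.*

*Proof.* Let $\mathcal G$ be feasible. It is connected by the proof of Theorem 3. For $K\subseteq\mathcal E$, let $\beta(K)$ be the dimension of the cycle space of $(\mathcal V,K)$. Since $n=2N$ and $|\mathcal E|=n-1+\beta(\mathcal E)$, we must show that $\beta(\mathcal E)\ge N-1$.

For $\mathcal C_s$, let $y_i\in\mathbb R^2$ be the projection of $p_i^\star$ to the mirror. For $\mathcal C_i$, define $y_i$ by $p_i^\star=s_i(y_i,1)$. In both cases $y$ is constant on orbits and gives a generic plane configuration of the $N$ orbits.

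Each link $ij$ between different orbits has a *slope*, that of $y_i-y_j$. Let $t(K)$ be the transcendence degree over $\mathbb Q$ of the slopes of such links in $K$. The function $t$ is subadditive, and $t(K)\le|K|$.

*Step 1: the graph of orbits.* Let $\mathcal G_0$ be the simple graph on the orbits in which two orbits are adjacent when a link joins them.

For $\mathcal C_s$, any plane framework with the same edge lengths as $(\mathcal G_0,y)$ lifts, with unchanged normal coordinates, to a configuration with the same measured gain distances as $p^\star$. By Lemma 5, $(\mathcal G_0,y)$ is globally rigid.

For $\mathcal C_i$, the gain distances are determined by norms and inner products. The same reasoning shows that the cone over $\mathcal G_0$ is globally rigid in $\mathbb R^3$, with its apex at the origin and its other vertices at the representatives. This framework becomes generic after a generic translation.

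In both cases the two results quoted above show that $\mathcal G_0$ is generically rigid in the plane and has at least $2N-2$ edges.

Up to scaling rows and turning velocities through a right angle, the Jacobian of the slopes is the rigidity matrix of $(\mathcal G_0,y)$. This is the parallel redrawing correspondence [20]. At a generic point, the transcendence degree equals the rank of the Jacobian. Hence
$$t(\mathcal E)=2N-3.\tag{5}$$

*Step 2: a partition with no equilibrium.* For a partition of $\mathcal V$, let $\mathcal E_{\rm in}$ be the set of links inside parts, and let $\mathcal E_{\rm out}=\mathcal E\setminus\mathcal E_{\rm in}$. Consider partitions whose parts are connected unions of clusters and which satisfy
$$t(\mathcal E_{\rm in})\le2\beta(\mathcal E_{\rm in}).\tag{6}$$
The partition into clusters qualifies, since its left side is zero. Choose a qualifying partition with the fewest parts. We claim that no nonzero $\omega\in\mathbb R^{\mathcal E_{\rm out}}$ satisfies
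$$\sum_{ij\in\mathcal E_{\rm out},\ i\in P}\omega_{ij}(y_i-y_j)=0\quad\text{for every part }P.\tag{7}$$

Suppose that such an $\omega$ exists, with support $K$. After the parts are contracted, the vectors $\omega_{ij}(y_i-y_j)$ form an $\mathbb R^2$-valued circulation on $K$. The contracted graph with edge set $K$ has cycle space of dimension $\beta'=\beta(\mathcal E_{\rm in}\cup K)-\beta(\mathcal E_{\rm in})$.

All values of the circulation are integer combinations of its $\beta'$ values outside a spanning forest. Each value is nonzero and has the slope of its link. Therefore $t(K)\le2\beta'$, and
$$t(\mathcal E_{\rm in}\cup K)\le2\beta(\mathcal E_{\rm in}\cup K).$$

Now merge the parts joined by $K$. Every further link that becomes internal raises $\beta$ by one and $t$ by at most one. The coarser partition thus satisfies (6), a contradiction.

*Step 3: moving the parts.* Let the partition have $k$ parts, of which $k_1$ lie within a single orbit, and let $e=|\mathcal E_{\rm out}|$. The identity component $Z^\circ$ of $Z$ is $SE(2)$ for $\mathcal C_s$ and $SO(3)$ for $\mathcal C_i$.

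Move each part $P$ by its own element of $Z^\circ$. This preserves the gain distances within parts. For $ij\in\mathcal E_{\rm out}$, all gain distances are then determined by one number: $\|x_i^0-x_j^0\|^2$ for $\mathcal C_s$, and $\langle p_i,p_j\rangle$ for $\mathcal C_i$. These numbers define a smooth map $\phi:(Z^\circ)^k\to\mathbb R^e$.

Give each part $P$ the translational velocity $w_P\in\mathbb R^2$ in the first case, or the angular velocity $(w_P,0)$ in the second. For $i\in P$ and $j\in P'$, the derivative of $\phi_{ij}$ at the identity is, respectively,
$$2\langle w_P-w_{P'},\,y_i-y_j\rangle\qquad\text{or}\qquad s_is_j\det(w_P-w_{P'},\,y_i-y_j).$$
A linear dependence among these functionals would give a nonzero solution of (7). So $\phi$ is a submersion at the identity, and its fiber there is locally a manifold of dimension $3k-e$.

By Lemma 5, this fiber produces only configurations in $\mathcal T$, which has dimension three. The infinitesimal motions of $Z^\circ$ that vanish at one agent form a line, and they vanish on its whole orbit. Only the zero motion vanishes at agents of two different orbits. So the map from $(Z^\circ)^k$ to configurations has a derivative with kernel of dimension $k_1$. It follows that
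$$3k-e\le3+k_1.\tag{8}$$

*Step 4: counting.* Since $\mathcal G$ and all parts are connected, $\beta(\mathcal E)=\beta(\mathcal E_{\rm in})+e-k+1$.

If $k_1<k$, then (8) gives $e\ge2k-2$, that is, $e\le2(e-k+1)$. By (5) and (6),
$$2N-3\le t(\mathcal E_{\rm in})+e\le2\beta(\mathcal E).$$
As $\beta(\mathcal E)$ is an integer, it is at least $N-1$.

If $k_1=k$, then $k\ge N$, and (8) gives $e\ge2k-3$. For $k>N$ we get $\beta(\mathcal E)\ge k-2\ge N-1$. For $k=N$ the parts are the orbits, so $e\ge2N-2$ by Step 1, and again $\beta(\mathcal E)\ge N-1$. ∎

We can now assemble the link counts.

**Theorem 6.** *Let $d\in\{2,3\}$, and let $p^\star$ be a generic target with $N\ge4$ orbits. Then $\ell(p^\star)$ is as given in Table I. The upper bounds are achieved by the quartic potential (1).*

*Proof.* For $d\le3$, a reducible component is a sum of one-dimensional representations. So every component is either irreducible and different from $W_0$, and hence full, or scalar of rank at least two. By genericity, $\mathcal V_\lambda=\mathcal V$ for all $\lambda$. Any connected graph therefore carries the full components.

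In the plane, scalar components of rank at least two occur only for $\mathcal C_s$ and $\mathcal C_2$. In space they occur as follows.

- If $\dim W_0=2$, the group is $\mathcal C_s$, and $W_0$ has rank three.
- If $\dim W_0=1$, the group is $\mathcal C_k$ or $\mathcal C_{kv}$ with $k\ge2$, and $W_0$ has rank two. Only for $\mathcal C_2$ is there a second such component, also of rank two.
- If $W_0=0$, the group is $\mathcal C_{2h}$ (rank two) or $\mathcal C_i$ (rank three).

Consequently $\rho=1,2,2,3$ in the four rows of Table I. The lower bounds follow from Theorem 3(b) in the first three rows, and from Theorem 5 in the last.

For the upper bounds we apply Theorem 1. In the first row, use any spanning tree. In the second, use the graph built for $\mathcal C_2$ in Theorem 4, with the heights of the rank-two component. In the last, use Lemma 4(b).

It remains to treat $\mathcal C_2$ in space. Each representative now has two heights, one for each component, and distinct representatives differ in both. Any $m$ representatives contain at least $\sqrt m$ that can be ordered monotonically in both heights [21]. Since $\sqrt{m-\sqrt m}\le\sqrt m-\frac12$, removing such sets repeatedly splits $\mathcal V_0$ into $s\le2\sqrt N$ monotone sequences.

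Join each sequence into a path. For each of the two heights, link the extreme representatives $a,b$ to each other, and extend every path to a rising path from $a$ to $b$ with at most two further links. Finally, join each remaining agent to its representative. Lemma 4(a) applies to both components, and the number of links is at most
$$(N-s)+4s+2+(n-N)\le n+6\sqrt N+2. \qquad ∎$$

**Remark 2.** The lower bounds concern almost global convergence of admissible gradient laws. They do not apply to purely local convergence, or to controllers with internal states and messages such as [6].

## V. Concluding Remarks

The measurements used in forced symmetric formation control are enough for almost global convergence to any full-dimensional symmetric target, whether or not the action is free. For generic targets, the number of links required is governed by the way the point group decomposes the ambient space.

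Our counts are not exact in every case. We have not determined the minimum for the spatial half-turn group, nor whether the extra link in the third part of Theorem 4 is ever necessary. In dimensions above three, the bounds of Theorem 3 leave a gap when $\rho\ge2$.
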